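# Rerooting Restores the Star–Path Ordering of Rates in Tree-Flow Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

For least squares over the full cone of leaking flows on a rooted tree, the star is not the easiest tree and the path is not the hardest. We ask what happens when the root is moved. Fix the Gaussian noise level $\sigma$ and a bound on the true root flow, and let the number $N$ of vertices grow. Every tree then has a root at which its worst-case normalized risk is at least $1-o(1)$ times that of the star and at most a constant times that of the path. The star is asymptotically the easiest tree for an adversarial root, with risk $(2+o(1))\sigma^2\log N/N$, and for a uniformly random root, with half that risk. For fixed $0<\theta<1$, the largest possible number of roots with risk at most $\theta\sigma^2\log N/N$ is $N^{\theta+o(1)}$. The lower bounds combine a monotonicity property of flow projections with the relation between entropy and mean squared error. The path comparison needs a chosen root and fails for a random one.

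## 1 The model and the choice of root

Let $T$ be an unrooted tree with $N\ge2$ vertices, graph distance $d$, and diameter $D$. A choice of root $\rho$ determines the children of each vertex, and hence the flow cone

$$C_{T,\rho}=\Big\{\mu\in\mathbb R^N:\ \mu_v\ge\sum_{w\in\mathrm{ch}(v)}\mu_w\ \text{ for all }v\Big\}.$$

The data are $Y=\mu+\sigma G$, with $G$ standard Gaussian. Following Chatterjee and Lafferty [1], we estimate $\mu$ by projecting $Y$ onto the whole cone, and put

$$\mathcal R_{T,\rho}=\mathcal R_{T,\rho}(V,\sigma)=\sup_{\mu\in C_{T,\rho},\ \mu_\rho\le V}\frac1N\,\mathbb E\|\Pi_{C_{T,\rho}}Y-\mu\|^2. \tag{1}$$

Write $\mathcal R_{S_N}$ for the risk of the star rooted at its hub, and $\mathcal R_{P_N}$ for that of the path rooted at an end. Logarithms are natural, and $K$ denotes a universal constant that may change between occurrences.

Lafferty [2] asked whether the star is easiest and the path hardest. Parallel arms are harder than the path [1, Theorem 2.12]. Ferudun [3] showed that brooms can be easier than the star, with risk $O(\sqrt{\log N}/N)$.

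Both examples use a special root. The arms are rooted where they meet, and the broom is rooted at the far end of its handle. Is there a tree that is easier than the star from every root, or from most roots? Is there one that is harder than the path from every root? At the level of rates both answers are negative, and at the star end even the leading constant cannot be improved.

**Theorem 1.** *Fix $V,\sigma>0$ and let $N\to\infty$. Extrema below are over $N$-vertex trees, and all estimates are uniform in the tree.*

*(a) Each tree $T$ can be given a root $\rho$, without reference to $V$ or $\sigma$, so that for all sufficiently large $N$,*

$$(1-o(1))\,\mathcal R_{S_N}\le\mathcal R_{T,\rho}\le K\,\mathcal R_{P_N}. \tag{2}$$

*(b) The star asymptotically attains both of the minima*

$$\min_T\max_\rho\mathcal R_{T,\rho}\sim\frac{2\sigma^2\log N}{N},\qquad \min_T\frac1N\sum_\rho\mathcal R_{T,\rho}\sim\frac{\sigma^2\log N}{N}. \tag{3}$$

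*(c) For every fixed $0<\theta<1$,*

$$\max_T\ \#\Big\{\rho:\ \mathcal R_{T,\rho}\le\frac{\theta\sigma^2\log N}{N}\Big\}=N^{\theta+o(1)}. \tag{4}$$

There are also bounds for all $N$, $V$ and $\sigma$. Let $F_W=\{\nu\in C_{T,\rho}:\nu_\rho=W\}$. Define $\mathcal L_T=\mathcal L_T(V,\sigma)$ as in (1), but for the estimator that is told $W=\mu_\rho$ and projects onto $F_W$. This estimator is studied by Wang [4]. We check in Section 2 that $\mathcal L_T$ does not depend on the root.

**Theorem 2.** *(a) Every tree has a root $\rho$ such that, simultaneously for all $V,\sigma>0$,*

$$\mathcal R_{T,\rho}\le\mathcal L_T+\frac{\sigma^2(2\log N+1)}{N}\le K\Big[\Big(\frac{\sigma^2V}{N}\Big)^{2/3}+\frac{\sigma^2\log N}{N}\Big]. \tag{5}$$

*The coefficient $2$ of $\log N$ cannot be replaced by a smaller constant.*

*(b) For every tree and all $V,\sigma,t>0$, at most $e^{100t}$ roots satisfy $\mathcal R_{T,\rho}\le\sigma^2t/N$.*

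The right side of (5) is the classical isotonic bound [1, eq. (1.8)]. Thus that bound holds on every tree, at a suitable root. By part (b), for fixed $\sigma$ no tree has more than $\exp(O(\sqrt{\log N}))$ roots that achieve the broom rate.

## 2 Projection facts and rerooting

For a closed convex cone $C$, let $\delta(C)=\mathbb E\|\Pi_CG\|^2$, and abbreviate $\delta_{T,\rho}=\delta(C_{T,\rho})$. If $\nu=\Pi_Cy$, then $\langle y-\nu,\kappa\rangle\le0$ for all $\kappa\in C$, with equality at $\kappa=\nu$. Moreover [3, Lemma 2],

$$\|\Pi_Cz\|=\sup_{\kappa\in C,\ \|\kappa\|\le1}\langle z,\kappa\rangle,\qquad \|\Pi_Cz\|^2=\sup_{\kappa\in C}\{2\langle z,\kappa\rangle-\|\kappa\|^2\}, \tag{6}$$

and $\|\Pi_C(\mu+z)-\mu\|^2\le\|\mu\|^2+\|\Pi_Cz\|^2$. By (6), $\delta$ is monotone under inclusion. In particular, passing to a subtree that contains $\rho$ cannot increase $\delta_{T,\rho}$.

Each level of an allowed flow has sum at most $V$, so $\|\mu\|^2\le(D+1)V^2$. The zero flow is allowed. Hence

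$$\sigma^2\delta_{T,\rho}\le N\mathcal R_{T,\rho}\le(D+1)V^2+\sigma^2\delta_{T,\rho}. \tag{7}$$

We also use the estimate

$$\mathbb E\max(0,g_1,\dots,g_m)^2\le2\log m+2 \tag{8}$$

for centered Gaussian variables of variance at most one. Its proof in [3, Lemma 3] is a union bound and needs no independence.

In a rooted forest, let $p_v$ be the indicator of $v$ and its ancestors. Every flow has a unique expansion $\nu=\sum_vb_vp_v$, where $b_v\ge0$ is the leak at $v$. We call $\sum_vb_v$ the *mass* of $\nu$. On a tree, the mass is the root value.

All rootings of $T$ can be read from one simplex. Fix a base vertex $v_0$, and let $x_v\in\mathbb R^{N-1}$ be the indicator of the edges between $v_0$ and $v$. Then $\|x_u-x_v\|^2=d(u,v)$. Put

$$\Delta=\operatorname{conv}\{x_v:v\in T\},\qquad \tau_{T,\rho}=\delta\big(\operatorname{cone}(\Delta-x_\rho)\big).$$

Given $\rho$, label each edge by its endpoint farther from $\rho$, and reverse the signs of the coordinates between $v_0$ and $\rho$. For $v\neq\rho$, this signed permutation sends $x_v-x_\rho$ to the vector $p_v$ of the forest $T-\rho$, rooted at the neighbors of $\rho$. It therefore sends $s(\Delta-x_\rho)$ onto the flows of that forest with mass at most $s$.

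Consequently $F_W$ is isometric to $W\Delta$, and $\mathcal L_T$ does not depend on $\rho$. Also $\tau_{T,\rho}=\delta(C')$, where $C'$ is the flow cone of $T-\rho$. Since $C_{T,\rho}\subset[0,\infty)\times C'$,

$$\delta_{T,\rho}\le\tau_{T,\rho}+\tfrac12. \tag{9}$$

If $\rho$ is a leaf with neighbor $\rho'$, then

$$\tau_{T,\rho}=\delta_{T-\rho,\rho'}\le\delta_{T,\rho'},\qquad \tau_{T,\rho}\le2\delta_{T,\rho}. \tag{10}$$

For the last inequality, project the nonroot noise onto $C'$, and extend the result to a flow $\nu$ on $T$ by setting $\nu_\rho=\nu_{\rho'}$. Then $\mathbb E\langle G,\nu\rangle=\tau_{T,\rho}$ and $\mathbb E\|\nu\|^2\le2\tau_{T,\rho}$. Now take $\kappa=\nu/2$ in the second formula of (6).

The next lemma says that capping the mass subtracts a flow from the projection. In particular, no coordinate increases.

**Lemma 3.** *Let $C$ be the flow cone of a rooted forest, and $C^s$ the set of flows of mass at most $s$. Suppose that $\nu=\Pi_Cy$ has mass greater than $s\ge0$. Put $q=\Pi_{C^s}y$, $r=\nu-q$, and $\beta=\max_v\langle y-q,p_v\rangle$. Then $q$ has mass $s$, $r\in C$, $\langle y-\nu,r\rangle=0$, and*

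$$\langle r,\kappa\rangle\le\beta\operatorname{mass}(\kappa)\quad\text{for all }\kappa\in C,\text{ with equality at }\kappa=q. \tag{11}$$

*Proof.* We construct $r$, $q$ and $\beta$ directly, and then identify them. Write $\nu=\sum b_vp_v$. Let $r=\sum c_vp_v$ minimize $\|r\|$ subject to

$$0\le c_v\le b_v,\qquad \sum_vc_v=\operatorname{mass}(\nu)-s.$$

Put $q=\nu-r$, $\phi(v)=\langle r,p_v\rangle$, and $\beta=\max_v\phi(v)>0$.

The maximum of $\phi$ is attained at some $u$ with $c_u>0$. Indeed, take any maximizer $v$, and let $w$ be the deepest vertex on its root path with $r_w>0$. Some $u$ at or below $w$ has $c_u>0$, and $\phi(u)\ge\phi(w)=\phi(v)$.

If $c_v<b_v$ and $\phi(v)<\beta$, moving a little mass from $c_u$ to $c_v$ would decrease $\|r\|$. Hence $\phi(v)=\beta$ wherever $q$ has a positive leak. This gives (11).

Next, $\langle y-\nu,p_v\rangle\le0$ for all $v$, with equality when $b_v>0$. So $y-\nu$ is orthogonal to both $q$ and $r$. For $\kappa\in C^s$ we obtain

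$$\langle y-q,\kappa-q\rangle=\langle y-\nu,\kappa\rangle+\langle r,\kappa-q\rangle\le0,$$

which shows that $q=\Pi_{C^s}y$. Finally, $\langle y-q,p_v\rangle=\langle y-\nu,p_v\rangle+\phi(v)\le\beta$, with equality at $v=u$. $\square$

**Lemma 4.** *Let $C=C_{T,\rho}$, $\mu\in F_W$, and $y=\mu+z$. Then*

$$\|\Pi_Cy-\mu\|^2\le\|\Pi_{F_W}y-\mu\|^2+\|\Pi_Cz\|^2+\min(z_\rho,0)^2. \tag{12}$$

*Proof.* Let $\nu=\Pi_Cy$. If $\nu_\rho=W$, the two projections agree.

If $\nu_\rho>W$, apply Lemma 3 with $s=W$. Then $q$ lies in $F_W\subset C^W$, so $q=\Pi_{F_W}y$. Since $\langle y-\nu,r\rangle=0$ and $r\in C$, formula (6) gives

$$\|\nu-\mu\|^2-\|q-\mu\|^2=2\langle\nu-\mu,r\rangle-\|r\|^2=2\langle z,r\rangle-\|r\|^2\le\|\Pi_Cz\|^2.$$

Suppose finally that $s:=\nu_\rho<W$. The coordinate vector $e_\rho$ is a flow, so $(\Pi_Cx)_\rho\ge x_\rho$ for every $x$. Thus $z_\rho<0$. By continuity, there is $0<\lambda\le|z_\rho|$ for which $\tilde\nu=\Pi_C(y+\lambda e_\rho)$ has root value $W$. Projection onto $F_W$ ignores the root coordinate of the data, so $\tilde\nu=\Pi_{F_W}y$.

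For $\kappa\in C^s$ we have $\langle y+\lambda e_\rho-\nu,\kappa-\nu\rangle\le\lambda(\kappa_\rho-s)\le0$. Hence $\nu=\Pi_{C^s}(y+\lambda e_\rho)$. Lemma 3 applies to the data $y+\lambda e_\rho$, with $r=\tilde\nu-\nu$ and $\beta\le\lambda$. By (11), $\langle r,\mu-\nu\rangle\le\lambda(W-s)=\lambda r_\rho$. Therefore

$$\|\nu-\mu\|^2-\|\tilde\nu-\mu\|^2=2\langle r,\mu-\nu\rangle-\|r\|^2\le2\lambda r_\rho-r_\rho^2\le\lambda^2\le z_\rho^2.\qquad\square$$

## 3 The best-root upper bound

Taking expectations in (12) and using (9), we have for every root

$$N\mathcal R_{T,\rho}\le N\mathcal L_T+\sigma^2(\tau_{T,\rho}+1).$$

The polar of $\operatorname{cone}(\Delta-x_\rho)$ is the set $Q_\rho$ of vectors $g$ for which $v\mapsto\langle g,x_v\rangle$ is maximal at $\rho$. These $N$ sets cover the space. Choose $\rho$ to maximize $\mathbb P(G\in Q_\rho)$, so that this probability is at least $1/N$. In words, we root the tree where the tree-indexed Gaussian walk is most likely to peak.

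Talagrand's transportation inequality [5] bounds the squared quadratic Wasserstein distance to the standard Gaussian law by twice the relative entropy. Apply it to the Gaussian law conditioned on $Q_\rho$. The norm of a cone projection is the distance to the polar cone, so

$$\tau_{T,\rho}=\mathbb E\operatorname{dist}(G,Q_\rho)^2\le2\log\frac1{\mathbb P(G\in Q_\rho)}\le2\log N.$$

This proves the first inequality in (5).

For the second, number the vertices in depth-first order. The subtree below $v$, including $v$, occupies an interval $(i_v,j_v]$. If $\nu\in F_W$ and $B(j)$ is the sum of its first $j$ leaks, then

$$\nu_v=B(j_v)-B(i_v).$$

For $W\le V$, both $(B(j_v))_v$ and $(B(i_v))_v$ lie in $[0,V]^N$. Each is monotone after a permutation that does not depend on $\nu$. The monotone vectors in $[0,V]^N$ have Euclidean $\varepsilon$-entropy at most $KV\sqrt N/\varepsilon$ [6, Theorem 2.7.5], so the same bound holds for $F_W$. For $\mu\in F_W$, Dudley's entropy integral gives

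$$\mathbb E\sup_{\nu\in F_W,\ \|\nu-\mu\|\le t}\langle\sigma G,\nu-\mu\rangle\le K\sigma(V\sqrt N\,t)^{1/2}.$$

For projection onto a closed convex set, if this expected supremum is at most $t^2/2$ for some $t>0$, then the total risk at $\mu$ is at most $K\max(t^2,\sigma^2)$ [7, Corollary 1.2 and Proposition 1.3]. Here we may take $t^2=K(\sigma^2V)^{2/3}N^{1/3}$. This completes the proof of (5). The coefficient $2$ is shown to be optimal in Section 6.

## 4 The entropy lower bound

The following inequality shows that, on a tree of small diameter, only a few roots can have small $\tau_{T,\rho}$.

**Proposition 5.** *For every nonempty set $A$ of vertices and every integer $k\ge2$,*

$$\sqrt{2\log|A|}\le\frac k{k-1}\Big(\frac1{|A|}\sum_{\rho\in A}\tau_{T,\rho}\Big)^{1/2}+\sqrt{8\log(ek)\log(eD)}. \tag{13}$$

*Proof.* Let $\rho$ be uniform on $A$, and put $\bar\tau=\mathbb E\,\tau_{T,\rho}$. Consider the auxiliary observation $y=\sqrt t\,x_\rho+G$, with $G$ independent of $\rho$. Let $M(t)$ be the least mean squared error for estimating $x_\rho$ from $y$.

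The identity of Guo, Shamai and Verdú [8] states that the mutual information between $x_\rho$ and $y$ has derivative $M(t)/2$ in $t$. This information increases from $0$ to $\log|A|$, so

$$\int_0^\infty M(t)\,dt=2\log|A|. \tag{14}$$

We bound $M$ by constructing an estimator in two stages.

*First stage: a subtree with few leaves.* Hang $T$ from $v_0$, and write $\hat x=\Pi_\Delta(y/\sqrt t)=\sum_v\pi_vx_v$ with $\pi$ a probability vector. The coordinate $\hat x_e$ is the $\pi$-mass below the edge $e$. Hence $v_0$ and the edges with $\hat x_e>1/k$ form a subtree $U$. Its leaves other than $v_0$ head disjoint subtrees of $T$, each of $\pi$-mass greater than $1/k$. So $U$ has at most $k$ leaves.

Let $w$ be the vertex of $U$ nearest to $\rho$. It lies between $v_0$ and $\rho$. Each edge $e$ between $w$ and $\rho$ therefore has $(x_\rho)_e=1$ and $\hat x_e\le1/k$.

Let $\nu$ be the projection of $G$ onto $\operatorname{cone}(\Delta-x_\rho)$, which does not depend on $t$. The vector $\sqrt t(\hat x-x_\rho)$ is the projection of $G$ onto $\sqrt t(\Delta-x_\rho)$. Under the signed permutation of Section 2, these are the uncapped and capped flow projections on $T-\rho$. Either they coincide or Lemma 3 applies. In both cases $\sqrt t\,|(\hat x-x_\rho)_e|\le|\nu_e|$ for every edge. It follows that

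$$d(\rho,w)\le\#\{e:\ \nu_e^2\ge(1-1/k)^2t\}.$$

Integrating in $t$ and taking expectations yields

$$\int_0^\infty\mathbb E\,d(\rho,w)\,dt\le\Big(\frac k{k-1}\Big)^2\bar\tau. \tag{15}$$

*Second stage: a vertex of the subtree.* Fix $a>0$ and take a second observation $y'=\sqrt{at}\,x_\rho+G'$ with fresh noise. Let $\hat w$ minimize $\|y'-\sqrt{at}\,x_v\|$ over $v\in U$. Every $v\in U$ satisfies $d(\rho,v)=d(\rho,w)+d(w,v)$. Comparing the squared criterion at $\hat w$ and at $w$ therefore gives

$$\langle G',x_{\hat w}-x_w\rangle\ge\lambda\,d(w,\hat w),\qquad\lambda=\tfrac12\sqrt{at}.$$

Condition on $\rho$ and $G$. At most $k$ paths starting at $w$ cover $U$. Along each, the values $\langle G',x_v-x_w\rangle$ form a standard Gaussian random walk $X_j$. If $X_j\ge\lambda j$ for some $j\ge i$, then the mean-one martingale $\exp(\lambda X_j-\lambda^2j/2)$ reaches $e^{\lambda^2i/2}$. The maximal inequality and a union bound give

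$$\mathbb P\big(d(w,\hat w)\ge i\big)\le\min(1,ke^{-ati/8}).$$

The right side has integral $8\log(ek)/(ai)$ over $t>0$. Summing over $1\le i\le D$, we get

$$\int_0^\infty\mathbb E\,d(w,\hat w)\,dt\le\frac{8\log(ek)\log(eD)}a. \tag{16}$$

*Combining the stages.* The statistic $(y+\sqrt a\,y')/\sqrt{1+a}$ is sufficient for $\rho$. It is an observation of the original form with $(1+a)t$ in place of $t$. Hence

$$M((1+a)t)\le\mathbb E\|x_{\hat w}-x_\rho\|^2=\mathbb E\,d(\rho,w)+\mathbb E\,d(w,\hat w).$$

By (14), (15) and (16),

$$2\log|A|\le(1+a)\Big[\Big(\frac k{k-1}\Big)^2\bar\tau+\frac{8\log(ek)\log(eD)}a\Big].$$

Optimizing over $a$ proves (13). $\square$

**Corollary 6.** *Let $k\ge2$ be an integer, and put $\eta=3\sqrt{\log(ek)\log(eD)}$. Then*

$$\sqrt{\log N}\le\frac k{k-1}\sqrt{\tfrac12\max_\rho\delta_{T,\rho}}+\eta. \tag{17}$$

*If the number $n(t)$ of roots with $\delta_{T,\rho}\le t$ is positive, then*

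$$\sqrt{\log n(t)}\le\frac k{k-1}\sqrt t+\eta. \tag{18}$$

*Proof.* A tree with at least one edge, diameter at most $D$, and leaf set $A$ has at most $D|A|$ vertices. Indeed, it is covered by the paths from one leaf to the others. Also, (13) implies

$$\sqrt{\log(D|A|)}\le\sqrt{\log|A|}+\sqrt{\log D}\le\frac k{k-1}\sqrt{\bar\tau/2}+\eta.$$

For (17), apply this to $T$ and use the first part of (10).

For (18), we may assume $n(t)\ge2$. Apply the same inequality to the smallest subtree $T'$ containing the $n(t)$ roots. Each leaf $\rho$ of $T'$ is one of these roots, so (10) gives $\tau_{T',\rho}\le2\delta_{T',\rho}\le2\delta_{T,\rho}\le2t$. $\square$

We can now prove Theorem 2(b). Every root is an end of a path with $n\ge D/2+1$ vertices. The cone $\{\mu_1\ge\dots\ge\mu_n\ge0\}$ has $\delta=\frac12\sum_{i\le n}1/i$ [9]. Thus

$$\delta_{T,\rho}\ge\tfrac12\log(D/2+2)\ge\tfrac14\log(eD).$$

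If $n(t)\ge1$, it follows that $\log(eD)\le4t$. Then (18) with $k=2$ gives

$$\sqrt{\log n(t)}\le\big(2+6\sqrt{\log(2e)}\big)\sqrt t<10\sqrt t.$$

By (7), every root with $\mathcal R_{T,\rho}\le\sigma^2t/N$ is counted by $n(t)$.

## 5 The star comparison

Fix $V,\sigma>0$. We prove the lower bounds in Theorem 1, then give matching examples, and finally choose the root in (2).

**Lower bounds.** The minimax total risk over $\{V\ge\mu_1\ge\dots\ge\mu_n\ge0\}$ is at least

$$K^{-1}\min\{n\sigma^2,\ nV^2,\ (\sigma^2V)^{2/3}n^{1/3}\} \tag{19}$$

by [1, Theorem 2.7]. Apply this to flows supported on a longest path from the root. The other coordinates are then independent noise and carry no information. So every root satisfies $N\mathcal R_{T,\rho}\ge cD^{1/3}$, where $c>0$ depends only on $V$ and $\sigma$.

Call $T$ *long* if $D>\log^4N$, and *short* otherwise. For large $N$, every root of a long tree has $N\mathcal R_{T,\rho}\ge3\sigma^2\log N$. For a short tree, take $k=\lceil\log N\rceil$ in Corollary 6. Then $\eta=O(\log\log N)$, and hence

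$$\max_\rho\delta_{T,\rho}\ge(2-o(1))\log N,\qquad n(\theta\log N)\le N^{\theta+o(1)}. \tag{20}$$

With (7), these two cases prove the first lower bound in (3) and the upper bound on the count in (4). In particular, for each $\theta<1$ all but $o(N)$ roots have risk above $\theta\sigma^2\log N/N$. Letting $\theta\uparrow1$ gives the second lower bound in (3).

**Matching examples.** Consider a double broom: a handle of $h$ vertices, with $m\ge1$ near leaves at its first vertex and $N-h-m\ge0$ far leaves at its last. Let $\rho$ be a near leaf. We adapt the estimate of [3, Section 3].

The total flow into the other near leaves passes through two vertices, and the total flow into the far leaves passes through $h+1$. For a flow of norm at most one, these totals are therefore at most $1/\sqrt2$ and $1/\sqrt{h+1}$. Apply Cauchy–Schwarz on the root and handle. Then (6), (8) and Minkowski's inequality give

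$$\sqrt{\delta_{T,\rho}}\le\sqrt{h+1}+\sqrt{\log m+1}+\sqrt{\frac{2\log N+2}{h+1}}. \tag{21}$$

The last term is absent when there are no far leaves.

Take $h=\lceil\sqrt{\log N}\rceil$ and $m=\lceil N^{\theta'}\rceil$, where $0<\theta'<\theta$. By (7) and (21), all $m$ near leaves have $N\mathcal R_{T,\rho}\le(\theta'+o(1))\sigma^2\log N$. Letting $\theta'\uparrow\theta$ completes the proof of (4).

The case $h=1$, $m=N-1$ is the star rooted at a leaf. Its risk is thus at most $(1+o(1))\sigma^2\log N/N$. With the hub as root, a unit-norm flow has leaf total at most one, so $\sqrt{\delta_{T,\rho}}\le1+\sqrt{2\log N+2}$. By (7),

$$\mathcal R_{S_N}\le(2+o(1))\frac{\sigma^2\log N}N. \tag{22}$$

Hence the star matches both lower bounds in (3).

**The root in (2).** On a long tree, use the root of Section 3. On a short tree, use a root that maximizes $\delta_{T,\rho}$. Neither choice involves $V$ or $\sigma$. The first inequality in (2) follows from the lower bounds above and (22).

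For large $N$, (19) gives $\mathcal R_{P_N}\ge K^{-1}(\sigma^2V/N)^{2/3}$. On long trees, the second inequality in (2) now follows from (5). For short trees, note that a flow of norm at most one has mass at most one. By (6),

$$\|\Pi_{C_{T,\rho}}G\|\le\max\big(0,\max_v\langle G,p_v\rangle\big).$$

Since $\|p_v\|^2\le D+1$, (8) gives $\delta_{T,\rho}\le(D+1)(2\log N+2)$. Then (7) shows that $\mathcal R_{T,\rho}=O(\log^5N/N)=o(\mathcal R_{P_N})$. This proves Theorem 1.

## 6 Two parallel-arm obstructions

**The coefficient in (5) is optimal.** Put $\ell=\lceil\log N\rceil$. Attach to a hub $\lfloor(N-1)/\ell\rfloor$ arms of $\ell$ vertices, and place any remaining vertices on one shorter arm. For any root, the full arms that avoid it contain $\ell$ disjoint groups of equal size $m=N^{1-o(1)}$.

In each group select the arm with the largest noise sum. Let $\nu$ equal $1$ from the root to the hub, $1/\ell$ on the selected arms, and $0$ elsewhere. This is a flow with $\|\nu\|^2\le\ell+2$. The expected maximum of $m$ independent standard Gaussians is $(1+o(1))\sqrt{2\log m}$, so

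$$\mathbb E\langle G,\nu\rangle=(1+o(1))\sqrt{2\ell\log N}.$$

By (6) and Jensen's inequality, $\min_\rho\delta_{T,\rho}\ge(2-o(1))\log N$. On the other hand, $F_W$ has squared diameter $W^2D$, so $N\mathcal L_T\le V^2D$, which tends to zero with $V$. In view of (7), no coefficient below $2$ works in (5). This completes the proof of Theorem 2.

**A random root does not make the path hardest.** Attach to a hub $k$ arms of $k$ vertices and $k^2$ further leaves, so that $N=2k^2+1$. The arms alone, rooted at the hub, have $\delta\ge k/(4\pi)$ [3, Section 5, following 1]. By (10), each of the $k^2$ further leaves has $\delta_{T,\rho}\ge k/(8\pi)$. The risk averaged over roots is therefore at least $K^{-1}\sigma^2N^{-1/2}$. For fixed $V$ and $\sigma$, this exceeds the path rate $N^{-2/3}$.

## 7 Scope and related work

The closest earlier results are those of Chatterjee and Lafferty [1], Ferudun [3], and Wang [4], all of which take the root as given. Wang determines the minimax rate on every tree. That rate does not yield the lower bounds of Theorem 1: for fixed $V$, the normalized minimax risk of the star is $O(1/N)$.

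Wang also proves that projection onto $F_W$ is within a factor $K(\log(eN))^{2/5}$ of minimax [4, Theorem 5]. Combined with (5), this shows that at a suitable root the full-cone estimator is minimax up to the same factor and an additive $\sigma^2(2\log N+1)/N$. For fixed $V$ and $\sigma$, the polynomial gap found in [1] thus disappears after rerooting. Theorems 1 and 2 do not depend on [4].

Several ingredients have precedents.

- The depth-first description of subtree sums is used in [4].
- Chandrasekaran and Jordan [10] bound the tangent cones of a vertex-transitive polytope by partitioning space into normal cones. Section 3 uses the same idea.
- Lemma 3 is a tree version of the monotonicity of lasso paths under a positive cone condition [11]. Its proof uses the maximum principle of potential theory.
- Lemma 4 extends the computation in [3, Lemma 2].
- Pathak and Zhivotovskiy [12] and Zadik [13] study Gaussian widths by integrating estimation error over noise levels, the latter through the identity of [8].

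In Proposition 5, it is the coordinatewise monotonicity and the two-stage estimator that turn such an integral into a bound on statistical dimensions with the sharp leading constant.

Moving the root changes the model, so these results compare estimation problems on the same underlying tree. They do not give a new estimator for a prescribed root. The star is shown to be optimal asymptotically, not at each finite $N$. We do not know whether $K$ in (2) can be replaced by $1+o(1)$.
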